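# Weak Schur sampling in the streaming model: a $t\times t$ sketch is worth $t^2$ quantum copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andoni and Nguyễn showed that the bi-linear sketch $GAH^*$ reveals the heavy singular values of $A$. We determine what it reveals when no singular value is heavy. If $A$ has stable rank at least $Ct$, its $t\times t$ complex Gaussian sketch carries the same spectral information as $\Theta(t^2)$ copies of the quantum state $AA^*/\|A\|_F^2$ under arbitrary entangled measurements. Each can be simulated from the other, with a constant-factor loss in size and total variation error $e^{-\Omega(t)}$.

For arbitrary matrices, we simulate $m$ copies in space $O(m\log m)$ with $O(\log^2 m)$ passes. Thus every quantum algorithm for a spectral property gives a classical streaming algorithm. As an application, we estimate the entire squared spectrum of any $n\times n$ matrix in one pass from $O(n^2/\log^4 n)$ measurements.

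## 1 Introduction

Streaming algorithms for vectors rely on two primitives. Heavy hitters find the large coordinates, and $\ell_2$ sampling [MW10, AKO11] gives access to the others. For singular values, the first primitive is due to Andoni and Nguyễn [AN13]. They recover the $k$ heaviest singular values from a sketch $GAH^T$ of side $O(k)$. Their stated motivation includes Schatten norms, which also depend on the light singular values. This paper supplies the second primitive.

Write $\rho_A=AA^*/\|A\|_F^2$. The obvious definition of a sampler would draw $m$ indices according to the eigenvalues of $\rho_A$ and report which of them coincide. No sketch of size $O(m)$ can do this. Indeed, $O(\sqrt n)$ such draws estimate the Schatten 4-norm, which needs $\Omega(n)$ measurements [LW16].

Quantum information offers a weaker notion. Apply the Robinson–Schensted–Knuth algorithm to the $m$ indices and report only the resulting shape, a partition of $m$. Its law is the *Schur–Weyl distribution* $\mathrm{SW}_m(\rho_A)$, and drawing from it is called *weak Schur sampling*. One such draw suffices to simulate any measurement on $\rho_A^{\otimes m}$, for any task whose correct answers depend only on the spectrum (see [OW15]).

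Known bounds suggest that this is the right notion. For an integer $k\ge2$, the Schatten $2k$-norm takes $\Theta(n^{2-2/k})$ linear measurements [LNW14, LW16], and the Rényi $k$-entropy takes $\Theta(n^{2-2/k})$ copies [AISW20]. We explain such agreement by reductions in both directions.

### 1.1 Results

Let $S_t(A)=GAH^*$, where $G$ and $H$ have $t$ rows and independent standard complex Gaussian entries. For real $A$, this is a function of the real Gaussian sketch of side $2t$. The stable rank is $\mathrm{sr}(A)=\|A\|_F^2/\|A\|^2$. Throughout, $A\neq0$, the letters $C,c$ denote positive absolute constants, and distances between distributions are in total variation.

**Theorem 1.1 (Copies from a sketch).** *For all $m,t\ge1$ there is a randomized decoder with the following property. For every $A$ such that*
$$t\ \ge\ C\left(\sqrt m+\frac m{\mathrm{sr}(A)}\right),$$
*its output on $S_t(A)$ is within $O(e^{-c\sqrt m})$ of $\mathrm{SW}_m(\rho_A)$.*

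**Theorem 1.2 (A sketch from copies).** *For all $t\ge1$ and $m\ge Ct^2$ there is a randomized map with the following property. For every $A$ with $\mathrm{sr}(A)\ge Ct$, its output on a draw from $\mathrm{SW}_m(\rho_A)$ is within $O(e^{-ct})$ of $S_t(A)/\|A\|_F$.*

So when $\mathrm{sr}(A)\ge Ct$, the normalized sketch is at least as informative about the spectrum as $ct^2$ copies, and at most as informative as $Ct^2$ copies. This holds for all testing and estimation problems at once, with no dependence on the dimensions of $A$.

When $\mathrm{sr}(A)=\Omega(\sqrt m)$, Theorem 1.1 uses $O(m)$ measurements, which is optimal among all linear sketches. Indeed, $O(n)$ copies estimate $\operatorname{tr}\rho_A^2$ to constant relative error [AISW20]. The $\Omega(n)$ bound of [LW16] for the Schatten 4-norm uses spiked Gaussian matrices of stable rank $\Omega(\sqrt n)$.

Extra passes remove the dependence on the stable rank.

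**Theorem 1.3 (All matrices).** *For every $m\ge2$ there is a streaming algorithm whose output, for every $A$, is within $O(1/m)$ of $\mathrm{SW}_m(\rho_A)$. It makes $O(\log^2m)$ passes, takes $O(m)$ linear measurements in each, and stores $O(m\log m)$ numbers.*

Finally, we combine Theorem 1.1 with the heavy hitters of [AN13] and the quantum algorithm of [BST26].

**Theorem 1.4 (The whole spectrum in one pass).** *Fix $\epsilon\in(0,1)$. There is a linear sketch of size $O_\epsilon(n^2/\log^4n)$ from which, for every real $n\times n$ matrix $A$, one can compute $\tilde\sigma_1,\dots,\tilde\sigma_n$ that satisfy, with probability at least $2/3$,*
$$\sum_{i=1}^n|\tilde\sigma_i^2-\sigma_i^2(A)|\le\epsilon\|A\|_F^2 .$$

All measurements are linear, so arbitrary updates to the entries are allowed. As in [LNW14, LW16, Yan26], space means the number of stored reals that depend on the input. We do not bound the precision, the random seed or the cost of decoding. We also leave open whether Theorem 1.3 can be achieved in one pass.

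### 1.2 Related work

**Sketching the spectrum.** After [AN13], tight bounds were found for even Schatten norms [LNW14, LW16], additive eigenvalue estimation [SW23], and bi-linear estimation of the residual error [LLW24]. Yang [Yan26] showed that every non-even Schatten norm takes $n^2/(\log n)^{\Theta(1)}$ measurements. His upper bound for the nuclear norm is $O(n^2(\log\log n)^2/\log n)$. Each of these results treats a particular statistic. We know of no earlier $o(n^2)$ bound for the guarantee in Theorem 1.4.

**Quantum spectrum estimation.** Weak Schur sampling underlies the estimator of Keyl and Werner [KW01] and the testers of O'Donnell and Wright [OW15]. Subquadratic spectrum estimation is due to [PSTW26]. It was improved in [BST26] to $O_\epsilon(n^2/\log^4n)$ copies for constant $\ell_1$ error $\epsilon$. Nearly quadratic lower bounds appear in [FOW26, Wan26]. Lowe and Tan [LT26] reduce the dimension of a state to its rank, whereas the proof of Theorem 1.2 has to go below the rank.

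**Young diagrams and random matrices.** In fixed dimension, the Schur–Weyl distribution has a Gaussian random matrix limit as $m\to\infty$ [Kup02]. Schur moments of Wishart matrices have also been used in quantum lower bounds [LJ26]. Our comparison is non-asymptotic and allows dimensions far larger than $m$.

### 1.3 Techniques

A Gaussian projection multiplies the expectation of each Schur polynomial $s_\lambda$ by a known factor. This bias can be exponentially large, so we cannot simply sample from the Schur–Weyl distribution of the sketch. Dividing by the factor gives unbiased estimates of the probabilities, but these may be negative.

We cancel the bias with more noise. We encode the target distribution by a determinant $\det(I+\Gamma\otimes w(u-I))$, where $\Gamma$ is the input, $w$ belongs to the decoder, and $u$ is a unitary variable. Its expansion pairs $s_\lambda(\Gamma)$ with the transposed diagram on the side of $w$. An *inverse* Wishart matrix acting on $w$ contributes exactly the reciprocal of the bias. The perturbed determinant still encodes a probability distribution whenever the two operator norms have product at most 1. Physically, it describes a state of free fermions.

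Random matrices whose minors are unbiased were studied in [DLM20]. Here this property comes from pairing two kinds of noise. We control the diagrams too tall for the sketch by the Borodin–Okounkov formula, applied in a Banach algebra whose norm dominates total variation.

## 2 Preliminaries

Gaussian matrices have independent standard complex entries unless we say otherwise, and $U,V$ are Haar unitaries. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

**Definition 2.1.** For $X\succeq0$, let $|X|_t=\|X\|+\operatorname{tr}(X)/t$.

A partition $\lambda$ has size $|\lambda|$, transpose $\lambda'$, $\ell(\lambda)$ rows, and $d_\lambda$ standard tableaux. The rectangle $(r^t)$ has $t$ rows of length $r$. Put $(t)_\lambda=\prod_{(i,j)\in\lambda}(t+j-i)$.

Let $\pi_\lambda$ be the corresponding polynomial representation of the general linear group. Let $s_\lambda(M)=\operatorname{tr}\pi_\lambda(M)$ and $\chi_\lambda(M)=s_\lambda(M)/s_\lambda(I)$. A single row gives $h_k$, and a single column gives $e_k$. If $\Pi_\lambda$ is the isotypic projector on the $|\lambda|$-th tensor power, then
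$$d_\lambda s_\lambda(M)=\operatorname{tr}(\Pi_\lambda M^{\otimes|\lambda|}),\qquad \mathbb E_U\,s_\lambda(MUM'U^*)=s_\lambda(M)\chi_\lambda(M'),\tag{1}$$
$$\det(I+M\otimes M')=\sum_\lambda s_\lambda(M)s_{\lambda'}(M').\tag{2}$$
For $X\succeq0$, evaluating $\sum_kh_k(X)\zeta^k=\det(I-\zeta X)^{-1}$ at $\zeta=1/(2|X|_t)$ gives
$$e_k(X)\le h_k(X)\le e^t(2|X|_t)^k.\tag{3}$$

**Definition 2.2.** The distribution $\mathrm{SW}_m(\rho)$ gives mass $d_\lambda s_\lambda(\rho)$ to each $\lambda$ of size $m$. For $X\succeq0$, its Poissonized version $\mathrm{PS}_X$ gives mass $e^{-\operatorname{tr}X}d_\lambda s_\lambda(X)/|\lambda|!$ to each partition $\lambda$.

Removing a box from $\lambda$, and choosing the result $\nu$ with probability $d_\nu/d_\lambda$, maps $\mathrm{SW}_m$ to $\mathrm{SW}_{m-1}$. Hence $\mathrm{PS}_{\mu\rho}$ simulates $\mathrm{SW}_m(\rho)$ if $\mu\ge2m$, and the reverse holds if $m\ge2\mu$. Both errors are $O(e^{-c\mu})$. By (1),
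$$\sum_\lambda\mathrm{PS}_X(\lambda)\chi_\lambda(M)=\mathbb E_U\exp\operatorname{tr}\big(UXU^*(M-I)\big).\tag{4}$$

We use the following known results.

**Fact 2.1** (see [Ver18]). *Let $G$ be a $t\times n$ Gaussian matrix and $\Gamma\succeq0$. There is an integer constant $C_0\geq 1$ such that:*

1. *$\mathbb E\|G\Gamma^{1/2}\|\le2\sqrt{t|\Gamma|_t}$. If $t\le n$, then $\Pr[\|G\|>4\sqrt n]\le e^{-n}$.*
2. *If $\operatorname{tr}\Gamma\ge C_0t\|\Gamma\|$, all eigenvalues of $G\Gamma G^*$ lie in $[\frac12,\frac32]\operatorname{tr}\Gamma$, except with probability $e^{-t}$.*
3. *For $\eta\in(0,1]$, $\operatorname{tr}(G\Gamma G^*)/t=(1\pm\eta)\operatorname{tr}\Gamma$, except with probability $2e^{-c\eta^2t}$.*
4. *If $F(G)\ge0$ is 1-Lipschitz in the Frobenius norm and $\Pr[F=0]\ge\frac12$, then $\Pr[F^2>r]\le e^{-r}$.*

**Fact 2.2** (Wishart moments, see [GLM03]). *For $G$ as above and Hermitian $\Gamma$, we have $\mathbb E\,s_\lambda(G\Gamma G^*)=(t)_\lambda s_\lambda(\Gamma)$. If $W=ZZ^*$ with $Z$ a $b\times(b+t)$ Gaussian matrix, and $\ell(\lambda)\le t$, then $\mathbb E\,\pi_{\lambda'}(W^{-1})=I/(t)_\lambda$.*

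**Fact 2.3** ([Ges90], [BO00]). *Let $\Gamma,M$ be square matrices of norm less than 1, and let $a\in\mathbb R$. Put*
$$\varphi_+(\zeta)=e^{-a\zeta}/\det(I-\zeta\Gamma),\qquad\varphi_-(\zeta)=\det(I+M/\zeta).$$
*Let $s_\lambda[\varphi_+]$ be the Schur function whose $h_k$ are the Taylor coefficients of $\varphi_+$. Then*
$$\sum_{\ell(\lambda)\le t}s_\lambda[\varphi_+]\,s_{\lambda'}(M)=e^{-a\operatorname{tr}M}\det(I+\Gamma\otimes M)\cdot\det(I-\mathcal K),$$
*where $\mathcal K$ acts on $\ell_2(\{t,t+1,\dots\})$ and, with subscripts denoting Laurent coefficients on the unit circle,*
$$\mathcal K(i,j)=\sum_{l\ge1}(\varphi_-/\varphi_+)_{i+l}\,(\varphi_+/\varphi_-)_{-j-l}.$$

Gessel's identity equates the left side with the $t\times t$ Toeplitz determinant of $\varphi_+\varphi_-$. The Borodin–Okounkov formula equates that determinant with the right side.

## 3 Weak Schur sampling from sketches

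This section proves Theorems 1.1 and 1.3. We first establish the lemmas that they share.

### 3.1 Encoding distributions by functions

Let $u$ range over the unitary group $U(b)$, and **write $v=u-I$ throughout**. Consider the functions
$$f(u)=\sum_\nu\operatorname{tr}(T_\nu\pi_\nu(u))\qquad\text{with}\qquad\|f\|:=\sum_\nu\|T_\nu\|_1<\infty .$$
This is the Fourier algebra norm, and it dominates the supremum norm. Define $P[f](\nu)=\operatorname{tr}T_\nu$. Then $\sum_\nu|P[f](\nu)|\le\|f\|$, and the average of $f$ over conjugation is $\sum_\nu P[f](\nu)\chi_\nu$.

Call $f$ a *state* if all $T_\nu\succeq0$ and $f(I)=1$. In that case $\|f\|=1$ and $P[f]$ is a probability distribution.

If $\pi$ is a direct sum of polynomial representations, decomposing it shows that $\operatorname{tr}(T\pi(u))$ has norm at most $\|T\|_1$. This function is a state if $T$ is a density matrix. Taking tensor products, our functions form a Banach algebra in which products of states are states. Expanding $(u-I)^{\otimes|\nu|}$ in (1) gives
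$$\|s_\nu(wv)\|\le2^{|\nu|}s_\nu(w)\qquad\text{for }w\succeq0.\tag{5}$$

For Hermitian $X$ and a $b\times b$ matrix $w\succeq0$, define
$$f_{X,w}(u)=\det(I+X\otimes wv),\qquad P_{X,w}(\lambda)=P[f_{X,w}](\lambda').$$
These depend on $X$ only through its nonzero eigenvalues, and $f_{X\oplus X',w}=f_{X,w}f_{X',w}$. Call $(X,w)$ *admissible* if $X\succeq0$ and $\|X\|\|w\|\le1$. Write $x_i$ and $w_j$ for the eigenvalues in decreasing order, and put
$$\psi_w(y)=\prod_j\big(|yw_j|+|1-yw_j|\big).$$

**Lemma 3.1.**

1. *$\|f_{X,w}\|\le\prod_i\psi_w(x_i)$. If $(X,w)$ is admissible, then $f_{X,w}$ is a state.*
2. *If $(X,w)$ and $(\tilde X,w)$ are admissible, then $\|f_{X,w}-f_{\tilde X,w}\|\le2\operatorname{tr}(w)\|X-\tilde X\|_1$.*
3. *If $X\succeq0$, $\operatorname{tr}X\le\mu$ and $b\ge2\mu\ge2$, then $P_{X,I/b}$ is within $3\mu^2/b$ of $\mathrm{PS}_X$.*
4. *If $X\succeq0$ is $N\times N$, then $P_{X,w}=P[f_{w,X}]$, where $f_{w,X}$ is a function on $U(N)$.*

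*Proof.* We have $f_{X,w}=\prod_i\det(I+x_iwv)$. In an eigenbasis of $w$,
$$\det(I+ywv)=\sum_{S\subseteq[b]}\ \prod_{j\in S}yw_j\prod_{j\notin S}(1-yw_j)\ \det u_{S,S}.$$
Each minor $\det u_{S,S}$ is a state, which proves item 1.

In the admissible case the coefficients form a product of Bernoulli laws. Changing $y$ to $\tilde y$ therefore changes this function by at most $2|y-\tilde y|\operatorname{tr}w$. Lidskii's inequality $\sum_i|x_i-\tilde x_i|\le\|X-\tilde X\|_1$ now gives item 2.

For item 3, let $k=|\lambda|$. By (2) and the formula $s_{\lambda'}(I_b)=d_\lambda(b)_{\lambda'}/k!$,
$$P_{X,I/b}(\lambda)=\det(I-X/b)^b\,s_\lambda\big(X(bI-X)^{-1}\big)\,s_{\lambda'}(I_b)\ \ge\ \mathrm{PS}_X(\lambda)\Big(1-\frac{\mu^2+k^2}b\Big).$$
Under $\mathrm{PS}_X$ we have $\mathbb Ek^2\le2\mu^2$, and the claim follows.

For item 4, expand $(u-I)^{\otimes|\kappa|}$ in (1) and use the branching rule of the symmetric group. This gives
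$$\chi_\kappa(v)=\sum_{\lambda\subseteq\kappa}\beta_{\kappa\lambda}\chi_\lambda(u),\qquad\beta_{\kappa\lambda}=(-1)^{|\kappa|-|\lambda|}\binom{|\kappa|}{|\lambda|}\frac{d_\lambda d_{\kappa/\lambda}}{d_\kappa},$$
where $d_{\kappa/\lambda}$ counts skew standard tableaux. These coefficients do not depend on the dimension, and $\beta_{\kappa'\lambda'}=\beta_{\kappa\lambda}$. By (1) and (2), both measures in item 4 give $\lambda$ the mass $\sum_\kappa s_\kappa(X)s_{\kappa'}(w)\beta_{\kappa\lambda}$. ∎

### 3.2 Cancellation lemmas

The shift $a$ in the next lemma is needed only in Section 4.

**Lemma 3.2 (Cancellation).** *There is a constant $\epsilon_0>0$ with the following property. Let $\Gamma,w\succeq0$, put $x=|\Gamma|_t$ and $z=|w|_t$, and assume $xz\le\epsilon_0$. Assume that either $a=0$, or $\Gamma=pI_L$ with $L\ge C_0t$ and $0\le a\le pL/16$. Take independent $G,W$ as in Fact 2.2, and set*
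$$Y=\frac{G\Gamma G^*-aI}t,\qquad w'=t\,w^{1/2}W^{-1}w^{1/2}.$$
*Then for every event $\mathcal E$,*
$$\Big\|\,\mathbb E[1_{\mathcal E}f_{Y,w'}]-e^{-a\operatorname{tr}(wv)}f_{\Gamma,w}\Big\|\le\Pr[\mathcal E^c]+O(e^{-ct}).\tag{6}$$
*Moreover, for $\eta\in(0,1]$, except with probability $O(e^{-c\eta^2t})$,*
$$0\preceq Y\preceq64xI,\quad\|w'\|\le64z,\quad\operatorname{tr}Y\le(1+\eta)\operatorname{tr}\Gamma,\quad\operatorname{tr}w'\le(1+\eta)\operatorname{tr}w,\tag{7}$$
*and then $(Y,w')$ is admissible.*

*Proof.* We may assume $x,z>0$. Write $f=f_{Y,w'}$ and $g=e^{-a\operatorname{tr}(wv)}f_{\Gamma,w}$.

*Step 1: moments of $w'$.* Note that $(t)_{(r^t)}\ge(t!)^r\ge(t/e)^{tr}$, and that $s_{(t^r)}(w)\le h_t(w)^r$ by Pieri's rule. Fact 2.2 and (3) give
$$\mathbb E(w'_1\cdots w'_r)^t\le\mathbb E\,s_{(t^r)}(w')=\frac{t^{tr}s_{(t^r)}(w)}{(t)_{(r^t)}}\le(2e^2z)^{tr}.\tag{8}$$
For $y\in[0,64x]$ we have
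$$\psi_{w'}(y)\le\bar\psi:=\max_{r\ge0}\,(128x)^rw'_1\cdots w'_r.$$
By (8), for small $\epsilon_0$,
$$\mathbb E[\bar\psi^{\,t};\ \bar\psi>1]\le\sum_{r\ge1}(256e^2\epsilon_0)^{tr}\le e^{-t}.\tag{9}$$

For any real $y$ we have $\psi_{w'}(y)\le\sum_r(2|y|)^re_r(w')$. The $t$-th power of an $r\times r$ principal minor of $tW^{-1}$ is a diagonal entry of $\pi_{(t^r)}(tW^{-1})$. By Fact 2.2, that minor has $L^t$ norm at most $e^r$. Expanding in an eigenbasis of $w$ gives $\|e_r(w')\|_{L^t}\le e^re_r(w)$. Hence
$$\|\psi_{w'}(y)\|_{L^t}\le\det(I+2e|y|w)\le\exp(2e|y|tz).\tag{10}$$

*Step 2: outliers of $Y$.* Write $y_i=\gamma_i^2-a/t$, where $\gamma_1,\dots,\gamma_t$ are the singular values of $G\Gamma^{1/2}/\sqrt t$, padded with zeros. Call $y_i$ an *outlier* if $y_i\notin[0,64x]$.

Let $\mathcal I=[0,4\sqrt x]$ if $a=0$, and $\mathcal I=[\sqrt x/2,4\sqrt x]$ otherwise. Put
$$\Xi=\frac tx\sum_i\operatorname{dist}(\gamma_i,\mathcal I)^2.$$
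By Fact 2.1(1,2), $\Xi=0$ with probability at least $1/2$. By Mirsky's inequality for singular values, $\sqrt\Xi$ is 1-Lipschitz in $G$. Hence $\Pr[\Xi>r]\le e^{-r}$.

A positive outlier has $\gamma_i>8\sqrt x$. A negative outlier has $\gamma_i<\sqrt x/4$ and $|y_i|\le x/16$, because $a/t\le x/16$. So any outlier forces $\Xi\ge t/16$, and the absolute values of all outliers sum to at most $4x\Xi/t$.

*Step 3: the contribution of large norms.* Condition on $G$ and apply Hölder's inequality to the $t$ factors in Lemma 3.1(1). Use (10) for the outliers and (9) for the other eigenvalues. We get
$$\mathbb E_W\|f\|\le2\exp(8e\,xz\,\Xi)\le2e^{\Xi/2}.$$
Thus the event that there is an outlier contributes at most $4e^{-t/32}$ to $\mathbb E\|f\|$. Without outliers, $\|f\|\le\bar\psi^{\,t}$. Together with (9), this gives
$$\mathbb E\big[\|f\|;\ \|f\|>1\big]\le5e^{-t/32}.\tag{11}$$

*Step 4: the mean.* Take $M=wv$ in Fact 2.3. By Fact 2.2, for $\ell(\lambda)\le t$,
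$$\mathbb E\,s_\lambda(Y)=\frac{(t)_\lambda}{t^{|\lambda|}}\,s_\lambda[\varphi_+],\qquad\mathbb E\,s_{\lambda'}(w'v)=\frac{t^{|\lambda|}}{(t)_\lambda}\,s_{\lambda'}(wv).$$
When $a>0$, the first formula follows by using $\Gamma\oplus(-a/d)I_d$ and letting $d\to\infty$.

Rescaling $(\Gamma,a,w)$ to $(s\Gamma,sa,w/s)$ changes neither $f$ nor $g$. We may therefore assume $2x=4z=\delta$, with $\delta^2\le8\epsilon_0$. Since $Y$ is $t\times t$, the expansion (2) of $f$ contains only diagrams with at most $t$ rows. The two factors above cancel, and Fact 2.3 yields
$$\mathbb Ef=g\cdot\Delta,\qquad\Delta=\det(I-\mathcal K).$$

As in (3), the $k$-th coefficients of $\varphi_+^{\pm1}$ are at most $e^{2t}\delta^k$ in absolute value. Those of $\varphi_-^{\pm1}$ are $e_k(wv)$ and $\pm h_k(wv)$, which have norm at most $e^t\delta^k$ by (3) and (5). So the Laurent coefficients of index $\pm k$ of both ratios have norm at most $2e^{3t}\delta^k$. This gives $\|\mathcal K(i,j)\|\le e^{6t}\delta^{i+j}$.

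Expanding $\Delta$ in principal minors, for small $\epsilon_0$,
$$\|\Delta-1\|\le\exp\Big(\sum_{i,j\ge t}\|\mathcal K(i,j)\|\Big)-1\le e^{-t}.$$
Hence $\Delta$ is invertible in the algebra, and $\|g-\mathbb Ef\|\le\|\mathbb Ef\|\,\|\Delta^{-1}-1\|=O(e^{-t})$ by (11). Also by (11), $\|\mathbb E[1_{\mathcal E^c}f]\|\le\Pr[\mathcal E^c]+5e^{-t/32}$. This proves (6).

*Step 5: the bounds (7).* The first three follow from Step 2, from (8) with $r=1$, and from Fact 2.1(3). For the last, $\operatorname{tr}w'/\operatorname{tr}w$ is a convex combination of diagonal entries of $tW^{-1}$. For $q=\lfloor\eta t/4\rfloor$, each entry has $q$-th moment $t^q(t-q)!/t!\le(1+\eta/2)^q$. Jensen's and Markov's inequalities finish the proof. ∎

We now apply the lemma on both sides of a matrix. Put $C_1=66^2$ and $\epsilon_1=\epsilon_0/C_1^2$.

**Lemma 3.3.** *Suppose $|B^*B|_t\,|w|_t\le\epsilon_1$ and $\eta\in(0,1]$. Let $\hat B=S_t(B)/t$. Obtain $\hat w$ from $w$ by two independent updates $w\mapsto w'$. There is an event $\mathcal E$ of probability $1-O(e^{-c\eta^2t})$ such that*
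$$\big\|\mathbb E[1_{\mathcal E}f_{\hat B^*\hat B,\hat w}]-f_{B^*B,w}\big\|=O(e^{-c\eta^2t}).$$
*On $\mathcal E$ the pair $(\hat B^*\hat B,\hat w)$ is admissible, and*
$$\|\hat w\|\le C_1|w|_t,\qquad\|\hat B\|_F^2\le(1+\eta)^2\|B\|_F^2,\qquad\operatorname{tr}\hat w\le(1+\eta)^2\operatorname{tr}w.$$

*Proof.* Apply Lemma 3.2 to $B^*B$ with the Gaussian matrix $H$ and $a=0$. Under (7), both $|\cdot|_t$ norms grow by a factor of at most 66. The resulting $Y$ has the same nonzero eigenvalues as $BH^*HB^*/t$. Condition on this first step, and apply Lemma 3.2 to the latter matrix with $G$. Let $\mathcal E$ be the event that (7) holds both times. ∎

### 3.3 One pass

*Proof of Theorem 1.1.* The sketch contains two independent diagonal blocks of side $\tau=\lfloor t/2\rfloor$. By Fact 2.1(3), the first gives an estimate $\alpha$ of $\|A\|_F^2$ within a factor 2, except with probability $O(e^{-ct})$. Condition on such an $\alpha$, and let $B=\sqrt{4m/\alpha}\,A$. Then $2m\le\|B\|_F^2\le8m$.

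Let $w=I_b/b$ with $b=\lceil16m^2e^t\rceil$. The hypothesis on $t$ gives
$$|B^*B|_\tau|w|_\tau\le\Big(\frac{8m}{\mathrm{sr}(A)}+\frac{8m}\tau\Big)\frac2\tau\le\epsilon_1.$$
The decoder obtains $\hat B=S_\tau(B)/\tau$ by scaling the second block, and it draws $\hat w$ itself. If $(\hat B^*\hat B,\hat w)$ is admissible, it samples $\lambda$ from $P_{\hat B^*\hat B,\hat w}$. By Lemma 3.3 with $\eta=1$ and Lemma 3.1(3), $\lambda$ is within $O(e^{-ct})$ of $\mathrm{PS}_{BB^*}$.

Finally, the decoder removes boxes until $m$ remain. If any step is impossible, it outputs an arbitrary partition of $m$. ∎

### 3.4 Several passes

Large singular values force a large side $t$, but there are few of them. We alternate between splitting them off and shrinking what remains. The splitting uses standard subspace iteration (see [HMT11]).

**Lemma 3.4.** *Let $B$ be $t\times t$, with $t=O(m)$ and $\|B\|_F^2\le16m$. Let $y\ge1$ and $k=\min(t,\lceil64m/y\rceil)$. Using $O(\log m)$ products of $B$ or $B^*$ with $t\times k$ matrices, one can find an orthogonal projector $F$ of rank at most $k$, together with $BF$, such that with probability $1-O(m^{-2})$,*
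$$\|B(I-F)\|^2\le4y,\qquad\|(I-F)B^*BF\|_1\le m^{-2}.$$

*Proof.* If $k=t$, read $B$ and use its singular value decomposition. Otherwise let $\Gamma=B^*B$, so $\lambda_{k+1}(\Gamma)\le y/4$. Let $E$ project onto the eigenvectors with eigenvalue at least $y/2$. Let $Q$ project onto the range of $\Gamma^q\Omega$, where $\Omega$ is a $t\times k$ Gaussian matrix.

In the eigenbasis of $\Gamma$, let $\Omega_1$ be the top $k\times k$ block of $\Omega$. If $\lambda_i\ge y/2$, the $i$-th column of $\lambda_i^{-q}\Gamma^q\Omega\Omega_1^{-1}$ is within $2^{-q}\|\Omega\|\|\Omega_1^{-1}\|$ of the $i$-th eigenvector. With probability $1-O(m^{-2})$ both norms are $m^{O(1)}$. So for any constant $D$, some $q=O(\log m)$ gives $\delta:=\|(I-Q)E\|\le m^{-D}$.

Let $F$ be the spectral projector of $Q\Gamma Q$ for the eigenvalues above $y$. Both $F$ and $BF$ can be computed from $BQ$. We have $\|B(Q-F)\|^2\le y$ and $\|B(I-Q)\|^2\le y/2+\delta^2\|\Gamma\|\le y$. This gives the first claim.

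Next write $\Gamma F=\Theta+R$, where $\Theta=F\Gamma F\succeq yF$ and $R=(I-F)\Gamma F=(I-Q)\Gamma F$. With $\bar E=I-E$, the relation $FR=0$ gives
$$F\bar E\Gamma F=F\bar EF\,\Theta-FER.$$
Taking traces and using $\bar E\Gamma\preceq(y/2)\bar E$, we get $(y/2)\|\bar EF\|_F^2\le t\delta\|\Gamma\|$. Since $R=(I-Q)E\Gamma F+(I-Q)\Gamma\bar EF$, it follows that $\|R\|_1\le m^{O(1)}\sqrt\delta$. Take $D$ large. ∎

*Proof of Theorem 1.3.* We may assume that $m$ is large. Put $T=\lceil\sqrt{96m/\epsilon_1}\rceil$ and $t_j=T(3C_1)^{J-j}$ for $1\le j\le J$. Here $J$ is the least integer for which $t_1\ge48m/\epsilon_1$. Then $J=O(\log m)$ and $t_1=O(m)$.

*The algorithm.* In a first pass, estimate $\|A\|_F$ by a sketch of side $T$. This defines a multiple $B_0$ of $A$ with $2m\le\|B_0\|_F^2\le8m$, except with probability $O(e^{-cT})$.

For $j=1,\dots,J$, let $\hat B_j=S_{t_j}(B_{j-1})/t_j$, using fresh Gaussian matrices. For $j<J$ this matrix is never stored. We apply Lemma 3.4 to it with $y=\epsilon_1t_{j+1}/24$, and store $\hat B_jF_j$ in factored form. We then set
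$$\Theta_j=F_j\hat B_j^*\hat B_jF_j,\qquad B_j=\hat B_j-\hat B_jF_j.$$
At the last level, read all of $B_J:=\hat B_J$ and set $\Theta_J=0$.

The decoder starts from $w_0=I_b/b$, with $b=m^4$. It obtains $w_j$ from $w_{j-1}$ as in Lemma 3.3, with parameter $t_j$. It samples $\lambda'$ from
$$P\Big[f_{B_J^*B_J,w_J}\prod_{j\le J}f_{\Theta_j,w_j}\Big],$$
provided all these pairs are admissible. It then reduces $\lambda$ to $m$ boxes.

*Cost.* Each $\hat B_j$ is a known affine function of $A$. Its product with a $t_j\times k$ matrix therefore takes one pass and $O(t_jk)=O(m)$ measurements. Each level takes $O(\log m)$ passes and leaves $O(m)$ stored numbers.

*Correctness.* Take $\eta=1/(4J)$, so that $(1+\eta)^{2J}\le2$. Let $\mathcal G_j$ be the event that all applications of Lemmas 3.3 and 3.4 through level $j$ succeed. By induction, on $\mathcal G_{j-1}$,
$$\|B_{j-1}\|_F^2\le16m,\quad\operatorname{tr}w_{j-1}\le2,\quad\|B_{j-1}\|^2\le\frac{\epsilon_1t_j}6,\quad\|w_{j-1}\|\le\frac1{t_j}.$$
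Indeed, these bounds give $|B_{j-1}^*B_{j-1}|_{t_j}\le\epsilon_1t_j/3$ and $|w_{j-1}|_{t_j}\le3/t_j$. So Lemma 3.3 applies, and it gives $\|w_j\|\le3C_1/t_j=1/t_{j+1}$. Lemma 3.4 gives the bound on $\|B_j\|$.

Let $\phi_j=1_{\mathcal G_j}f_{B_j^*B_j,w_j}\prod_{i\le j}f_{\Theta_i,w_i}$. Conditioned on the earlier levels, the factors with $i<j$ are fixed states. Lemma 3.3 replaces $f_{B_{j-1}^*B_{j-1},w_{j-1}}$ by $f_{\hat B_j^*\hat B_j,w_j}$ in expectation. Lemmas 3.1(2) and 3.4 replace the latter by $f_{\Theta_j,w_j}f_{B_j^*B_j,w_j}$. Therefore
$$\|\mathbb E\phi_j-\mathbb E\phi_{j-1}\|=O(e^{-cT/J^2}+m^{-2}),$$
and the same bound holds for $\Pr[\mathcal G_{j-1}\setminus\mathcal G_j]$. Summing over $j$ and using Lemma 3.1(3), $\lambda$ is within $O(1/m)$ of $\mathrm{PS}_{B_0B_0^*}$. ∎

## 4 Sketches from weak Schur sampling

We prove Theorem 1.2 by composing three randomized maps. The first reduces the dimension to $t$. The last produces a Gaussian matrix, but adds $16tI$ to its covariance. The middle map subtracts this amount in advance. None of the maps depends on the unknown matrix.

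**Lemma 4.1.** *Let $N\ge t$, and let $\Gamma\succeq0$ satisfy $|\Gamma|_N\le\epsilon_0N/132$. A draw from $\mathrm{PS}_\Gamma$ can be mapped to within $O(e^{-ct})$ of the mixture $\mathbb E\,\mathrm{PS}_X$, where $X=G_1\Gamma G_1^*/(16N)$ and $G_1$ is Gaussian with $t$ rows.*

*Proof.* Draw a $t\times N$ Gaussian matrix $G$, and put $K=G/(4\sqrt N)$. Given $\lambda$, give up if $\ell(\lambda)>N$ or $\|K\|>1$. Otherwise, sample from
$$P\big[u\mapsto\chi_\lambda(I_N+K^*vK)\big],\qquad u\in U(t).$$
This function is a state by (1), because $I+K^*vK$ is the compression of $u\oplus I$ by the isometry with blocks $K$ and $(I-K^*K)^{1/2}$.

Suppose first that $\lambda\sim P_{Y,w'}$ for an admissible pair with $Y$ of size $N$. By Lemma 3.1(4),
$$\sum_\lambda P_{Y,w'}(\lambda)\chi_\lambda(M)=\mathbb E_U\det\big(I+w'\otimes UYU^*(M-I)\big).$$
This polynomial identity holds for unitary $M$, and hence for all $M$. Substitute $M=I+K^*vK$. The output then has law $\mathbb E_UP_{KUYU^*K^*,w'}$, and $U$ can be absorbed into $K$.

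Now let $w=I_b/b$ with $b$ sufficiently large, so $|w|_N\le2/N$. Apply Lemma 3.2 with parameter $N$ and $Y=G_0\Gamma G_0^*/N$. Together with Lemma 3.1(3), it shows that $\mathrm{PS}_\Gamma$ is within $O(e^{-ct})$ of the mixture of the $P_{Y,w'}$ over the event (7). So our output is within $O(e^{-ct})$ of $\mathbb E[1_{\mathcal E}P_{KYK^*,w'}]$, where $\mathcal E$ also requires $\|K\|\le1$.

Put $J=(GG^*)^{-1/2}G$ and $G_1=JG_0$. Since $J$ has orthonormal rows, $G_1$ is Gaussian and independent of $G$. With this $G_1$, we have $X=JYJ^*/16$, so $|X|_N\le66|\Gamma|_N$ on $\mathcal E$. Moreover,
$$KYK^*=(GG^*)^{1/2}X(GG^*)^{1/2}/N,$$
which has the same nonzero eigenvalues as $G^*XG/N$.

Condition on $G_1$ with $|X|_N\le66|\Gamma|_N$, and apply Lemma 3.2 to $(X,w)$ with the Gaussian matrix $G^*$. Averaging over $G_1$ and using Lemma 3.1(3) finishes the proof. ∎

**Lemma 4.2.** *There are constants $p\in(0,1)$ and $C_2$ with the following property. For every $t\times t$ matrix $X\succeq C_2tI$, we have $pX\succeq16tI$, and a draw from $\mathrm{PS}_X$ can be mapped to within $O(e^{-ct})$ of $\mathrm{PS}_{pX-16tI}$.*

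*Proof.* Let $p=\min\{1/16,\ \epsilon_0/(2+2C_0)\}$, $N_0=\lceil256t/(pC_0)\rceil$ and $L=C_0N_0$. Choose $C_2$ so that $C_2t\ge64L$.

Apply Lemma 3.2 with parameter $N_0$, $\Gamma=pI_L$, $w=I_t$ and $a=16t$. Conditioning on (7) gives a state $\tilde g$ on $U(t)$ such that
$$\|\tilde g-g\|=O(e^{-ct}),\qquad g(u)=e^{-16t\operatorname{tr}v}\det(I+pv)^L.$$
Given $\lambda\sim\mathrm{PS}_X$, give up if $\lambda_t<L$. Otherwise delete the first $L$ columns to get $\nu$, and sample from $P[\chi_\nu(I+pv)\,\tilde g]$. The first factor is a state, as in Lemma 4.1 with $K=\sqrt p\,I$.

Let $W=ZZ^*$, where $Z$ is a $t\times L$ Gaussian matrix. We claim that
$$\mathrm{PS}_X(\nu+(L^t))=\mathbb E\big[1_{W\preceq X}\,\mathrm{PS}_{X-W}(\nu)\big].\tag{12}$$
The density of $W$ is $e^{-\operatorname{tr}W}\det(W)^{L-t}/\Gamma_t(L)$, where $\Gamma_t(L)$ is the normalizing constant. Put $l_i=\nu_i+t-i$. The matrix beta integral [FK94, Chapter VII] states that
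$$\int_{0\preceq T\preceq I}\det(I-T)^{L-t}\chi_\nu(T)\,dT=\Gamma_t(L)\prod_{i=1}^t\frac{l_i!}{(l_i+L)!}.$$
Substitute $W=X^{1/2}(I-T)X^{1/2}$ and use (1). The right side of (12) becomes
$$e^{-\operatorname{tr}X}\det(X)^Ls_\nu(X)\,\frac{d_\nu}{|\nu|!}\prod_i\frac{l_i!}{(l_i+L)!}.$$
This equals the left side, since $d_\nu/|\nu|!=\prod_{i<j}(l_i-l_j)/\prod_il_i!$.

By (12) and (4), the output on successful runs has measure $P[q\tilde g]$, where
$$q(u)=\mathbb E\big[1_{W\preceq X}\exp\operatorname{tr}\big(pU(X-W)U^*v\big)\big],\qquad\|q\|\le1.$$
Let $\bar q$ be the same expression without the indicator. The Laplace transform of $W$ gives
$$\bar q=\det(I+pv)^{-L}\,\mathbb E_U\exp\operatorname{tr}(pUXU^*v).$$
So $P[\bar qg]=\mathrm{PS}_{pX-16tI}$ by (4).

It remains to compare $q$ and $\bar q$. For Hermitian $M$ with negative part $M_-$, we have $\|e^{\operatorname{tr}(Mv)}\|\le e^{\|M\|_1-\operatorname{tr}M}=e^{2\operatorname{tr}M_-}$. Put $\Xi=\sum_i(\sigma_i(Z)-4\sqrt L)_+^2$. By Fact 2.1(1,4), $\Pr[\Xi>r]\le e^{-r}$.

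Since $X\succeq64LI$, we have $\operatorname{tr}(X-W)_-\le4\Xi$. Also, $W\not\preceq X$ forces $\Xi\ge16L$. Hence
$$\|q-\bar q\|\le\mathbb E[e^{8p\Xi};\ \Xi\ge16L]\le2e^{-8L}.$$
By (12), the probability of giving up is at most $e^{-16L}$. The lemma follows. ∎

**Lemma 4.3.** *For every $t\times t$ matrix $X\succeq0$, a draw from $\mathrm{PS}_X$ can be mapped to within $e^{-t}$ of the following law. Draw $U$, and then draw $t$ independent complex Gaussian columns with covariance $U(X+16tI)U^*$.*

*Proof.* We use the classical expansion of the noncentral Wishart law [Jam64]. Let $Z$ be a $t\times t$ Gaussian matrix. Expanding the exponential and applying Schur orthogonality in $U$ and $V$, the density of $S=UX^{1/2}V+Z$ is
$$\pi^{-t^2}e^{-\|S\|_F^2-\operatorname{tr}X}\sum_{\ell(\nu)\le t}\frac{s_\nu(X)s_\nu(SS^*)}{(t)_\nu^2}=\sum_\nu\mathrm{PS}_X(\nu)\,q_\nu(S).$$
By Fact 2.2, $q_\nu$ is the probability density proportional to $e^{-\|S\|_F^2}s_\nu(SS^*)$. It does not depend on $X$, so we can generate $S$ from $\nu$.

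Draw $t\times t$ Gaussian matrices $H$ and $Z'$. If $\|H\|\le4\sqrt t$, output
$$SH^*+Z'(16tI-HH^*)^{1/2}.$$
Given $H$, this is $UX^{1/2}VH^*$ plus independent Gaussian noise of variance $16t$ per entry. Without the restriction on $H$, such a sum has exactly the required law. The restriction fails with probability at most $e^{-t}$. ∎

*Proof of Theorem 1.2.* Let $N$ be a large constant multiple of $t$. Put $\mu=\epsilon_0N^2/264$ and $\Gamma=\mu\rho_A$. For large $C$ we have $m\ge2\mu$ and $\mathrm{sr}(A)\ge N$. Thus we can simulate $\mathrm{PS}_\Gamma$, and $|\Gamma|_N\le\epsilon_0N/132$.

Lemma 4.1 gives $\mathrm{PS}_X$ with $X=\theta\,G_1\rho_AG_1^*$ and $\theta=\mu/(16N)$. By Fact 2.1(2) and the choice of $N$, we have $X\succeq(\theta/2)I\succeq C_2tI$, except with probability $e^{-t}$.

Lemmas 4.2 and 4.3 then give $t$ independent Gaussian columns with covariance $pUXU^*$. Divide by $\sqrt{p\theta}$. Since $UG_1$ is Gaussian, the result has the law of $S_t(A)/\|A\|_F$, up to total error $O(e^{-ct})$. ∎

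## 5 Estimating the whole spectrum

We use two published algorithms. Their success probabilities can be raised to $0.99$ by $O(1)$ repetitions.

- By [BST26], $m=O_\epsilon(n^2/\log^4n)$ copies suffice to estimate the sorted spectrum of an $n$-dimensional state within $\epsilon$ in $\ell_1$. One draw from $\mathrm{SW}_m$ therefore suffices too. We may take the estimate $\hat\alpha$ always to be a probability vector.
- By [AN13, Theorem 1.2], a sketch of size $O((r\epsilon^{-2}+\log n)^2)$ estimates all $\sigma_i^2(A)$ with $i\le r$, each within $\epsilon\sigma_i^2(A)+\|A\|_F^2/r$.

*Proof of Theorem 1.4.* Assume $n$ is large, and normalize $\|A\|_F=1$ for the analysis. Put $k=\lceil\sqrt m\rceil$ and $K=\lceil6k/\epsilon\rceil$. The sketch of [AN13] with $r=\lceil K/\epsilon\rceil$ estimates the first $K$ squared singular values with total error at most $2\epsilon$.

For the others, we subtract a standard one-pass low-rank approximation [CW09]. Let $H_0$ and $G_0$ be real Gaussian matrices with $2k$ and $8k$ rows, and let
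$$A'=A-AH_0^T(G_0AH_0^T)^+G_0A.$$
For $t=O_\epsilon(k)$, the sketch $GA'H^*$ can be computed from $GAH^*$, $GAH_0^T$, $G_0AH^*$ and $G_0AH_0^T$. These are $O_\epsilon(m)$ non-adaptive measurements.

Let $Q$ be an orthonormal basis for the range of $AH_0^T$, and let $R=(I-QQ^T)A$. Then $A'=R-Q(G_0Q)^+G_0R$. The range-finder bound [HMT11, Theorem 10.6] gives
$$\mathbb E\|R\|\le C\big(\sigma_{k+1}(A)+k^{-1/2}\big)=O(k^{-1/2}).$$
With large constant probability we also have $\|(G_0Q)^+\|=O(k^{-1/2})$, $\|G_0R\|=O(\sqrt k\|R\|+1)$ and $\|G_0R\|_F=O(\sqrt k)$. So with probability $0.99$,
$$\|A'\|^2=O(1/k),\qquad\|A'\|_F^2=O(1).$$

Run the decoder of Theorem 1.1 on $S_t(A')$ with $t=\lceil Ck/\epsilon\rceil$, and compute $\hat\alpha$ from its output. The same sketch gives a $1\pm\epsilon$ estimate $\beta$ of $\|A'\|_F^2$. Output $\tilde\sigma_i^2=\beta\hat\alpha_i$ for $i>K$.

If $\|A'\|_F^2\ge\epsilon$, then $\mathrm{sr}(A')=\Omega(\epsilon k)$ and Theorem 1.1 applies. Hence, with probability at least $0.98$,
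$$\sum_i|\beta\hat\alpha_i-\sigma_i^2(A')|=O(\epsilon).$$
If $\|A'\|_F^2<\epsilon$, this bound holds for every probability vector $\hat\alpha$.

Finally, $A-A'$ has rank at most $2k$. Weyl's inequality gives $\sigma_{i+2k}(A)\le\sigma_i(A')\le\sigma_{i-2k}(A)$ for $i>2k$. Therefore
$$\sum_{i>K}|\sigma_i^2(A)-\sigma_i^2(A')|\le4k\,\sigma_{K+1-2k}^2(A)\le\frac{4k}{K-2k}\le\epsilon .$$
A union bound and a rescaling of $\epsilon$ complete the proof. ∎

## References

[AISW20] J. Acharya, I. Issa, N. Shende, and A. Wagner. Estimating quantum entropy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[AKO11] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[AN13] A. Andoni and H. L. Nguyễn. Eigenvalues of a matrix in the streaming model. *SODA*, 2013.

[BO00] A. Borodin and A. Okounkov. A Fredholm determinant formula for Toeplitz determinants. *Integral Equations Operator Theory*, 37, 2000.

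[BST26] A. Bakshi, A. V. Singh, and X. Tan. Optimal spectrum estimation. arXiv:2609.30171.

[CW09] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[DLM20] M. Dereziński, F. Liang, and M. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. *NeurIPS*, 2020.

[FK94] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.

[FOW26] M. Fanizza, R. O'Donnell, and C. Wadhwa. Spectrum estimation is almost as hard as tomography. arXiv:2607.29680.

[Ges90] I. Gessel. Symmetric functions and P-recursiveness. *J. Combin. Theory Ser. A*, 53, 1990.

[GLM03] P. Graczyk, G. Letac, and H. Massam. The complex Wishart distribution and the symmetric group. *Ann. Statist.*, 31, 2003.

[HMT11] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

[Jam64] A. T. James. Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.*, 35, 1964.

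[Kup02] G. Kuperberg. Random words, quantum statistics, central limits, random matrices. *Methods Appl. Anal.*, 9, 2002.

[KW01] M. Keyl and R. Werner. Estimating the spectrum of a density operator. *Phys. Rev. A*, 64, 2001.

[LJ26] G. J. Lee and S. Jo. Fidelity estimation to a known quantum state is nearly quadratic in the smaller rank. arXiv:2608.01770.

[LLW24] Y. Li, H. Lin, and D. Woodruff. Optimal sketching for residual error estimation for matrix and vector norms. *ICLR*, 2024.

[LNW14] Y. Li, H. L. Nguyễn, and D. Woodruff. On sketching matrix norms and the top singular vector. *SODA*, 2014.

[LT26] A. Lowe and X. Tan. Random dimension reduction and learning symmetric properties of quantum states. arXiv:2606.23592.

[LW16] Y. Li and D. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

[MW10] M. Monemizadeh and D. Woodruff. 1-pass relative-error $L_p$-sampling with applications. *SODA*, 2010.

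[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC*, 2015.

[PSTW26] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. The Keyl–Werner algorithm is not optimal for spectrum estimation. arXiv:2607.27117.

[SW23] W. Swartworth and D. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.

[Yan26] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247.
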